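# Subdifferential Calculus with Coupling Conditions for Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

*Penot's qualification-free formulas represent a subgradient of a convex sum or composition by subgradients at nearby points whose pairings with the displacements tend to zero. We prove that this representation persists when one term of a sum is an arbitrary lower semicontinuous function, and also when convex functions are composed with $C^1$ maps. We use Clarke subgradients in Banach spaces or Fréchet subgradients in Asplund spaces. With several nonconvex terms, any one prescribed linear combination of the pairings can still be made asymptotically nonpositive. An example in $\mathbb R^4$ shows that two nonconvex terms cannot be admitted in the full statement for Fréchet or limiting subgradients. For Clarke normals to epi-Lipschitzian sets, any finite number of terms can be admitted.*

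Let $f_1,f_2$ be lower semicontinuous (l.s.c.) convex functions on a Banach space, finite at $x_0$. Penot [15, Theorem 2.3] proved that every $x_0^*\in\partial(f_1+f_2)(x_0)$ is a weak\* limit of sums $x_{1,n}^*+x_{2,n}^*$, where $x_{i,n}^*\in\partial f_i(x_{i,n})$ and

$$x_{i,n}\to x_0,\qquad f_i(x_{i,n})\to f_i(x_0),\tag{0.1}$$

$$\langle x_{i,n}^*,x_{i,n}-x_0\rangle\to0\qquad(i=1,2).\tag{0.2}$$

In reflexive spaces one has sequences and norm convergence. An equivalent statement [15, Theorem 2.2] treats composition with an affine map. Related formulas are in [1], [9], [18], and later developments in [3], [6], [7], [11], [19]. In particular, [7, Theorem 5] characterizes the convex pairs for which norm convergence holds. In these works the coupling condition (0.2) is obtained for convex functions, although [15] proposes it with nonsmooth analysis in view.

For nonconvex functions, the weak fuzzy sum rule ([2], [10]; see also [13]) gives (0.1). Its refined form adds $\|x_{i,n}^*\|\,\|x_{1,n}-x_{2,n}\|\to0$, which compares the two points with each other and not with $x_0$. That condition can be incompatible with (0.2), even in the plane and with $f_1$ convex (Remark 2.6). One-sided bounds on the pairing for a single l.s.c. function appear in the work of Jules and Lassonde [12]. We know of no nonconvex sum rule containing (0.2).

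We prove such a rule here. Theorem 2.1 controls one linear combination of the pairings for arbitrary l.s.c. terms. It yields all of Penot's conditions for convex functions composed with $C^1$ maps (Theorem 2.2), and for sums in which all terms but one are convex (Theorem 2.3). Section 3 shows that "all but one" is optimal for Fréchet and limiting subgradients, and treats Clarke normals to epi-Lipschitzian sets.

The penalization we use is standard [2]. We add to it a dilation parameter: a term $g$ is replaced by its perspective $\mu g(\cdot/\mu)$. Formally, this leaves the range of the gradient unchanged, and the derivative in $\mu$ produces the pairing.

## 1. Preliminaries

Throughout, $X,Y_1,\dots,Y_m$ are Banach spaces and $F_i:X\to Y_i$ is of class $C^1$. Each function $g_i:Y_i\to\mathbb R\cup\{\infty\}$ is l.s.c. and finite at $y_{i,0}:=F_i(x_0)$. We set

$$f:=\sum_{i=1}^m g_i\circ F_i .$$

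We write $B_X$ for the closed unit ball, $A^T$ for the transpose of $A$, and $r_+:=\max(r,0)$.

Let $\partial_0f(x_0)$ be the set of $x_0^*\in X^*$ with the following property. For every finite dimensional subspace $L$ of $X$ and every $\varepsilon>0$, there is $\rho>0$ such that

$$f(x_0+x)-f(x_0)\ge\langle x_0^*,x\rangle-\varepsilon\|x\|\qquad(x\in L\cap\rho B_X).\tag{1.1}$$

The Fréchet subdifferential is defined by the same condition with $L=X$, so it is contained in $\partial_0f(x_0)$.

The symbol $\partial g_i$ denotes either the Clarke subdifferential or, if all the $Y_i$ are Asplund spaces, the Fréchet subdifferential. On l.s.c. convex functions, both of these and $\partial_0$ reduce to the subdifferential of convex analysis. Products carry the sum norm.

We use the following known fact. It combines the rule for separable sums with the sum rule for one Lipschitzian term. The latter is due to Rockafellar [17] in the Clarke case and to Fabian [8] in the Fréchet case. See [13, Section 6] for both rules.

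**Lemma 1.1.** *Let $H$ be a reflexive space, let $Z:=H\times Y_1\times\dots\times Y_m$, and let $\mu_i>0$. Let $\varphi$ be convex and Lipschitzian on $Z$. Suppose that $\sum_i\mu_ig_i(y_i)+\varphi(h,y)$ has a finite local minimum at $(\bar h,\bar y)$. Then for each $\gamma>0$ there are $y_i\in Y_i$, $y_i^*\in\partial g_i(y_i)$, and a subgradient $z^*$ of $\varphi$ at some point of $Z$, such that*

$$\|y_i-\bar y_i\|\le\gamma,\qquad |g_i(y_i)-g_i(\bar y_i)|\le\gamma,\qquad \|z^*+(0,\mu_1y_1^*,\dots,\mu_my_m^*)\|\le\gamma .$$

We shall consider nets $(x_n,(y_{i,n},y_{i,n}^*)_{i\le m})$ satisfying

$$y_{i,n}^*\in\partial g_i(y_{i,n}),\quad x_n\to x_0,\quad y_{i,n}\to y_{i,0},\quad g_i(y_{i,n})\to g_i(y_{i,0}).\tag{1.2}$$

To such a net we attach

$$x_n^*:=\sum_iF_i'(x_n)^Ty_{i,n}^*,\qquad c_{i,n}:=\langle y_{i,n}^*,y_{i,n}-y_{i,0}\rangle .$$

For norm convergence we need an extra assumption.

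**(R)** $X$ is reflexive, $x_0^*$ is a Fréchet subgradient of $f$ at $x_0$, each $F_i$ is sequentially continuous for the weak topologies, and each $g_i$ is weakly sequentially l.s.c.

The next proposition contains the main work.

**Proposition 1.2.** *Let $x_0^*\in\partial_0f(x_0)$, $\theta\in\mathbb R^m$ and $\varepsilon>0$. Let $L$ be a finite dimensional subspace of $X$, or let $L=X$ if (R) holds. Then there is a sequence satisfying (1.2) such that*

$$\limsup_k\|(x_k^*-x_0^*)|_L\|\le2\varepsilon,\qquad\limsup_k\sum_i\theta_ic_{i,k}\le\varepsilon .$$

*If all the $F_i$ are affine, then also $\sum_ic_{i,k}\to0$.*

**Proof.** We may assume $x_0=0$, $y_{i,0}=0$ and $g_i(0)=0$. Choose $\rho>0$ such that (1.1) holds, the derivatives $F_i'$ are bounded on $\rho B_X$, and $g_i\ge-1$ on $\rho B_{Y_i}$. Choose $\sigma>0$ with $\sigma|\theta_i|\le1/2$ for all $i$, and put $\mu_i(\tau):=1-\theta_i\tau$. On

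$$\Omega:=(L\cap\rho B_X)\times[0,\sigma]\times\prod_i\rho B_{Y_i}$$

define

$$\Psi_k(x,\tau,y):=\sum_i\mu_i(\tau)g_i(y_i)-\langle x_0^*,x\rangle+2\varepsilon\|x\|+k\sum_i\|\mu_i(\tau)y_i-F_i(x)\| .$$

These functions are l.s.c. and bounded below uniformly in $k$.

*Step 1.* Suppose that $z_k=(x_k,\tau_k,\bar y_k)\in\Omega$, $\tau_k\to0$, $\beta_k\ge0$, and $\limsup_k(\Psi_k(z_k)+\beta_k)\le0$. We claim that

$$x_k\to0,\quad \bar y_k\to0,\quad g_i(\bar y_{i,k})\to0,\quad k\|\mu_i(\tau_k)\bar y_{i,k}-F_i(x_k)\|\to0,\quad\beta_k\to0.\tag{1.3}$$

It suffices to prove this along a subsequence of any given subsequence. The penalty terms and the numbers $g_i(\bar y_{i,k})$ are bounded. In particular, $\bar y_{i,k}-F_i(x_k)\to0$.

We may suppose that $x_k\to\bar x\in L\cap\rho B_X$, so that $\bar y_{i,k}\to F_i(\bar x)$. These limits are strong if $\dim L<\infty$, and weak under (R). In both cases lower semicontinuity and (1.1) give

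$$\liminf_k\Big(\sum_i\mu_i(\tau_k)g_i(\bar y_{i,k})-\langle x_0^*,x_k\rangle+\varepsilon\|x_k\|\Big)\ge f(\bar x)-\langle x_0^*,\bar x\rangle+\varepsilon\|\bar x\|\ge0 .$$

The remaining terms of $\Psi_k(z_k)+\beta_k$ are $\varepsilon\|x_k\|$, the penalties and $\beta_k$. They are nonnegative, so they tend to $0$. It follows that $\bar y_k\to0$ and $\limsup_k\sum_ig_i(\bar y_{i,k})\le0$. Since $\liminf_kg_i(\bar y_{i,k})\ge0$ for each $i$, (1.3) follows.

*Step 2.* Put $b_k:=-\inf\{\Psi_k(x,0,y):(x,0,y)\in\Omega\}\ge0$. Step 1, applied to approximate minimizers with $\beta_k=b_k$, shows that $b_k\to0$. Set

$$\delta_k:=\frac2\varepsilon\Big(b_k+\frac1k\Big),\qquad\omega_k(\tau):=\frac{\varepsilon\tau^2}{2\delta_k}-\varepsilon\tau,\qquad\Phi_k:=\Psi_k+\omega_k,\qquad\gamma_k:=k^{-2}.$$

For large $k$ we have $\delta_k<\sigma$ and $\Phi_k(0,\delta_k,0)=-b_k-1/k$. Ekeland's principle gives $z_k=(x_k,\tau_k,\bar y_k)\in\Omega$ such that

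$$\Phi_k(z_k)\le-b_k-1/k,\qquad\Phi_k(z)+\gamma_k\|z-z_k\|\ge\Phi_k(z_k)\quad(z\in\Omega).\tag{1.4}$$

The first inequality and the definition of $b_k$ force $\tau_k>0$. The same inequality shows that $\tau_k^2/\delta_k$ is bounded, whence $\tau_k\to0$.

Step 1 now applies with $\beta_k=\varepsilon\tau_k^2/(2\delta_k)$. Thus (1.3) holds and

$$\tau_k^2/\delta_k\to0.\tag{1.5}$$

For large $k$, the point $z_k$ is therefore interior to $\Omega$ in $Z:=L\times\mathbb R\times\prod_iY_i$.

*Step 3.* Fix such a $k$. Put $\mu_{i,k}:=\mu_i(\tau_k)$ and $G(z):=\sum_i\mu_{i,k}g_i(y_i)$, where $z=(x,\tau,y)$. Define a convex Lipschitzian function on $Z$ by

$$\begin{aligned}\varphi(z):={}&-\langle x_0^*,x\rangle+2\varepsilon\|x\|+(\tau-\tau_k)\Big(\omega_k'(\tau_k)-\sum_i\theta_ig_i(\bar y_{i,k})\Big)+2\gamma_k\|z-z_k\|\\&+k\sum_i\big\|\mu_{i,k}y_i-\theta_i(\tau-\tau_k)\bar y_{i,k}-F_i(x_k)-F_i'(x_k)(x-x_k)\big\| .\end{aligned}$$

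We claim that $z_k$ is a local minimizer of $G+\varphi$. Otherwise there is a sequence of points $z\to z_k$ with $(G+\varphi)(z)<(G+\varphi)(z_k)$. Along it $g_i(y_i)\to g_i(\bar y_{i,k})$ for each $i$, because $\varphi$ is continuous and each $g_i$ is l.s.c. Hence

$$(\tau-\tau_k)\sum_i\theta_i\big(g_i(y_i)-g_i(\bar y_{i,k})\big)=o(\|z-z_k\|).$$

The function $\omega_k$ and the maps $z\mapsto\mu_i(\tau)y_i-F_i(x)$ are Fréchet differentiable. So along this sequence

$$(G+\varphi)(z)-(G+\varphi)(z_k)=\Phi_k(z)-\Phi_k(z_k)+2\gamma_k\|z-z_k\|+o(\|z-z_k\|).$$

By (1.4) the right side is eventually positive, which is a contradiction.

*Step 4.* Apply Lemma 1.1 with $H=L\times\mathbb R$ and $\gamma=\gamma_k$. We obtain $y_{i,k}$ and $y_{i,k}^*\in\partial g_i(y_{i,k})$, and (1.2) holds by (1.3). Computing the subgradients of $\varphi$, we find $v_{i,k}^*\in kB_{Y_i^*}$ such that

$$\mu_{i,k}\|v_{i,k}^*+y_{i,k}^*\|\le3\gamma_k,\tag{1.6}$$

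$$\Big\|\Big(x_0^*+\sum_iF_i'(x_k)^Tv_{i,k}^*\Big)\Big|_L\Big\|\le2\varepsilon+3\gamma_k,\tag{1.7}$$

$$\Big|\omega_k'(\tau_k)-\sum_i\theta_i\big(g_i(\bar y_{i,k})+\langle v_{i,k}^*,\bar y_{i,k}\rangle\big)\Big|\le3\gamma_k.\tag{1.8}$$

Relations (1.6) and (1.7) give the assertion on $x_k^*$.

Next, $\|y_{i,k}^*\|\le k+6\gamma_k$, $\|y_{i,k}-\bar y_{i,k}\|\le\gamma_k$ and $k\gamma_k\to0$. With (1.6) this gives $c_{i,k}=-\langle v_{i,k}^*,\bar y_{i,k}\rangle+o(1)$. Then (1.8) becomes

$$\sum_i\theta_ic_{i,k}=\varepsilon-\varepsilon\tau_k/\delta_k+o(1).\tag{1.9}$$

This proves the second assertion.

Finally, suppose the $F_i$ are affine, hence linear after our normalization. By (1.3), $\|y_{i,k}^*\|\,\|\mu_{i,k}y_{i,k}-F_i(x_k)\|\to0$. Since $x_k\in L$ and $x_k\to0$, it follows that

$$\sum_i\mu_{i,k}c_{i,k}=\langle x_k^*,x_k\rangle+o(1)\to0 .$$

By (1.5) and (1.9), $\tau_k\sum_i\theta_ic_{i,k}\to0$. Adding these two limits gives $\sum_ic_{i,k}\to0$. □

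## 2. The main results

We say that a net *represents* $x_0^*$ if it satisfies (1.2) and $x_n^*\to x_0^*$ weak\*. The first theorem requires no convexity.

**Theorem 2.1.** *For every $x_0^*\in\partial_0f(x_0)$ and every $\theta\in\mathbb R^m$, there is a net representing $x_0^*$ such that*

$$\limsup_n\sum_i\theta_ic_{i,n}\le0 .$$

*If all the $F_i$ are affine, one can also require $\sum_ic_{i,n}\to0$. Under (R), the net can be taken to be a sequence with $\|x_n^*-x_0^*\|\to0$.*

**Proof.** Direct the pairs $n=(L,\varepsilon)$ by increasing $L$ and decreasing $\varepsilon$. For each pair, choose a term of the sequence in Proposition 1.2 such that:

- the errors in (1.2) are at most $\varepsilon$;
- $\|(x_n^*-x_0^*)|_L\|\le3\varepsilon$ and $\sum_i\theta_ic_{i,n}\le2\varepsilon$;
- in the affine case, $|\sum_ic_{i,n}|\le\varepsilon$.

Under (R), use the pairs $(X,1/n)$ instead. □

We now obtain the full coupling conditions, first for compositions and then for sums.

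**Theorem 2.2.** *Let $I$ be the set of indices $i$ for which $g_i$ is convex. Every $x_0^*\in\partial_0f(x_0)$ is represented by a net such that $c_{i,n}\to0$ for all $i\in I$. If the $F_i$ are affine and at most one index lies outside $I$, one can have $c_{i,n}\to0$ for every $i$. Under (R), one can take a sequence with $\|x_n^*-x_0^*\|\to0$.*

**Proof.** Apply Theorem 2.1 with $\theta_i=1$ for $i\in I$ and $\theta_i=0$ otherwise. For $i\in I$, convexity gives

$$c_{i,n}\ge g_i(y_{i,n})-g_i(y_{i,0})\to0 .$$

Since $\limsup_n\sum_{i\in I}c_{i,n}\le0$, each of these pairings tends to $0$. In the affine case the sum of all the pairings tends to $0$, so a single remaining one does too. □

**Theorem 2.3.** *Let $f_1,\dots,f_m$ be l.s.c. functions on a Banach space $X$, finite at $x_0$, and suppose that $f_2,\dots,f_m$ are convex. Let $\partial$ be the Clarke subdifferential, or the Fréchet subdifferential if $X$ is Asplund. Then for each $x_0^*\in\partial_0(f_1+\dots+f_m)(x_0)$ there are nets $x_{i,n}^*\in\partial f_i(x_{i,n})$ such that $\sum_ix_{i,n}^*\to x_0^*$ weak\* and, for every $i$,*

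$$x_{i,n}\to x_0,\qquad f_i(x_{i,n})\to f_i(x_0),\qquad\langle x_{i,n}^*,x_{i,n}-x_0\rangle\to0 .$$

*If $X$ is reflexive, $f_1$ is weakly sequentially l.s.c. and $x_0^*$ is a Fréchet subgradient of the sum, one can take sequences and norm convergence.*

**Proof.** Take $Y_i=X$, $g_i=f_i$ and $F_i$ the identity in Theorem 2.2. □

**Remark 2.4.** For convex $g_i$ and affine $F_i$, assumption (R) holds whenever $X$ is reflexive and $x_0^*\in\partial f(x_0)$. So the two preceding theorems contain the existence assertions of [15, Theorems 2.2 and 2.3], including their reflexive cases. The elementary converse in [15] does not extend to nonconvex functions, as $-|x|$ shows at $0$. For general l.s.c. terms, the norm version of even the ordinary fuzzy sum rule fails in infinite dimensions [20].

**Remark 2.5.** As in [15, Remark 2.7], the conclusion of Theorem 2.3 implies that for $i\ge2$ and $\varepsilon>0$, the functional $x_{i,n}^*$ is eventually an $\varepsilon$-subgradient of $f_i$ at $x_0$ itself. Thus the convex terms can be handled as in the formula of Hiriart-Urruty and Phelps [9], even though $f_1$ is arbitrary.

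**Remark 2.6.** The sequences of Theorem 2.3 cannot in general be those of the refined fuzzy sum rule. Let $f_1$ and $f_2$ be the indicator functions of

$$S_1=\{(a,b):b\ge a^2\},\qquad S_2=\{(a,b):b\le a^2-a^4\}.$$

These sets meet only at $0$, so we may take $x_0^*=(1,0)$. Consider normals $\lambda_1(2a_1,-1)$ and $\lambda_2(4a_2^3-2a_2,1)$ at boundary points with abscissas $a_1,a_2\to0$. If their sum tends to $x_0^*$, then $\lambda_1-\lambda_2\to0$ and

$$2\lambda_2(a_1-a_2)+4\lambda_2a_2^3\to1 .$$

The condition $\|x_{2,n}^*\|\,\|x_{1,n}-x_{2,n}\|\to0$ then forces $\lambda_2a_2^3\to1/4$. Consequently the second pairing, $\lambda_2(3a_2^4-a_2^2)$, tends to $-\infty$.

Without any convexity, all the coupling conditions still hold on average.

**Corollary 2.7.** *Let $x_0^*\in\partial_0f(x_0)$. There are $m+1$ nets representing $x_0^*$, with a common index set and with pairings $c_{i,n}^j$, and weights $\lambda_n^j\ge0$ with $\sum_j\lambda_n^j=1$, such that*

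$$\sum_j\lambda_n^jc_{i,n}^j\to0\qquad(i=1,\dots,m).$$

*If the $F_i$ are affine, $m$ nets suffice.*

**Proof.** Fix $L$ and $\varepsilon$. Consider the points $(x,(y_i,y_i^*)_i)$ with $y_i^*\in\partial g_i(y_i)$ for which the errors in (1.2) and $\|(x^*-x_0^*)|_L\|$ are at most $\varepsilon$. Let $C\subset\mathbb R^m$ be the set of their pairing vectors.

Theorem 2.1 gives $\inf_{c\in C}\langle\theta,c\rangle\le0$ for every $\theta$. So $0$ lies in the closed convex hull of $C$. By Carathéodory's theorem, some convex combination of $m+1$ points of $C$ has norm at most $\varepsilon$. Now direct the pairs $(L,\varepsilon)$ as before.

In the affine case, add the requirement $|\sum_ic_i|\le\varepsilon$ to the definition of $C$, and apply Carathéodory's theorem to the first $m-1$ coordinates. □

## 3. Several nonconvex terms

The next result shows that Theorem 2.3 fails for Fréchet subgradients when two terms are nonconvex. It also shows that, for a sum of two terms, the two nets in Corollary 2.7 cannot be reduced to one.

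**Theorem 3.1.** *There are closed sets $S_1,S_2\subset\mathbb R^4$ containing $0$, respectively the epigraph and the hypograph of locally Lipschitzian functions, and a vector $x_0^*$ with $\langle x_0^*,\cdot\rangle\le0$ on $S_1\cap S_2$, having the following property. Suppose that $x_{i,n}\in S_i$, $x_{i,n}\to0$, that $x_{i,n}^*$ is a Fréchet or limiting normal to $S_i$ at $x_{i,n}$, and that $x_{1,n}^*+x_{2,n}^*\to x_0^*$. Then $|\langle x_{1,n}^*,x_{1,n}\rangle|\to\infty$.*

The construction is a discrete version of a focal surface from the theory of differential games (see [14]), but no result of that theory is used. For $k\ge1$ put $s_k:=2^{-k}$ and $p_k:=-1-4^{-k}$. Define

$$u(s,p):=-\sum_ks_k\big[(s-s_k)(p-p_k)+(s_k-s)_+(p-p_k)_+\big].$$

This function is locally Lipschitzian and concave in each variable separately. Its one-sided derivatives in $p$ are $1$-Lipschitzian in $s$. The function $u(s,\cdot)$ is affine on $[-1,\infty)$ and on each $[p_k,p_{k+1}]$. It is differentiable except at the points $p_k$ for which $s_k>s$.

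The left derivative $u_s^-$ in $s$ satisfies

$$u_s^-(s,p)=\psi(p)-D(s,p),\qquad s\,u_s^-(s,p)-u(s,p)=E(s,p),\tag{3.1}$$

where

$$\psi(p):=\sum_ks_k(p_k-p)_+,\qquad D(s,p):=\sum_{s_k<s}s_k(p-p_k)_+,$$

$$E(s,p):=\sum_ks_k^2(p_k-p)_+-\sum_{s_k<s}s_k^2(p-p_k)_+ .$$

These three functions are $1$-Lipschitzian in $p$. With $J:=[p_1,-p_1]$, set

$$U(a,b,p):=u(a,p)+u(b,-p),\qquad q(a,b,y):=\max_{p\in J}\big(U(a,b,p)+py\big).$$

Then $q$ is locally Lipschitzian, convex in $y$, and satisfies $q(a,b,y)=q(b,a,-y)$. Since $u(0,p)=-\sum_ks_k^2(p_k-p)_+$, we have $q(0)=0$. By conjugacy, the subgradients of $q(a,b,\cdot)$ at $y$ are exactly the maximizers $p$.

**Lemma 3.2.** *Let $w=(a,b,y)$ with $a,b<1/2$, and let $P=(\alpha,\beta,p)$.*

*a) If $P$ is a Fréchet subgradient of $q$ at $w$, then*

$$\alpha=\psi(p)-D(a,p),\qquad\langle P,w\rangle-q(w)=E(a,p)+E(b,-p).$$

*b) If $-P$ is a Fréchet subgradient of $-q$ at $w$, then for some $j$ either $(p,\alpha)=(p_j,\psi(p_j))$ or $(p,\beta)=(-p_j,\psi(p_j))$.*

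**Proof.** a) The number $p$ is a maximizer at $w$. For given $(a',b')$, the values $y'$ for which this $p$ is a maximizer at $(a',b',y')$ form an interval. Its finite endpoints are the negatives of one-sided derivatives of $U(a',b',\cdot)$ at $p$. Hence we can choose such a $y'$ with

$$|y'-y|\le|a'-a|+|b'-b| .$$

Insert $q(a',b',y')=U(a',b',p)+py'$ into the subgradient inequality for $q$. This shows that $(\alpha,\beta)$ is a Fréchet subgradient of $U(\cdot,\cdot,p)$ at $(a,b)$. That function is concave, so it is differentiable there with gradient $(\alpha,\beta)$. Both formulas now follow from (3.1).

b) The convex function $q(a,b,\cdot)$ has the supergradient $p$ at $y$. It is therefore differentiable there, and $p$ is the unique maximizer.

The function being maximized is affine on $[-1,1]$ and on each of the intervals $\pm[p_k,p_{k+1}]$, and it is differentiable at $\pm1$. Uniqueness therefore forces $p=\pm p_j$ for some $j$. By symmetry, suppose $p=p_j$.

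If $j\ge2$, uniqueness also requires a kink at $p_j$, so $a<s_j$. For $j=1$ this inequality holds by assumption. Since $D(s,p_j)=0$ for $s<s_j$, the function $u(\cdot,p_j)$ is affine near $a$ with slope $\psi(p_j)$. Finally, $q(\cdot,b,y)$ majorizes $U(\cdot,b,p_j)+p_jy$, with equality at $a$. Hence $\alpha=\psi(p_j)$. □

**Lemma 3.3.** *For $j\ge1$ and $b<1/2$, put $T_j:=\sum_ks_k^2(p_k-p_j)_+$ and $R_j(b):=-E(b,-p_j)$. Then*

$$T_j=\tfrac4{15}s_j^4,\qquad R_j(b)\ge\tfrac12(b_+)^2,\qquad|T_j-R_j(b)|\ge\tfrac15\max\big(T_j,R_j(b)\big).$$

**Proof.** We have $T_j=\sum_{k>j}4^{-k}(4^{-j}-4^{-k})=\frac4{15}16^{-j}$. If $b\le0$, then $R_j(b)=0$ and there is nothing more to prove.

Otherwise let $l$ be the least index with $s_l<b$, so that $s_l\ge b/2$. Then

$$R_j(b)=\sum_{k\ge l}4^{-k}(2+4^{-j}+4^{-k})=\tfrac83\,4^{-l}\kappa,\qquad\kappa:=1+\tfrac12 4^{-j}+\tfrac25 4^{-l}\in[1,\tfrac54].$$

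This gives the second assertion. The ratio $R_j(b)/T_j=10\kappa\,4^{2j-l}$ is either at least $5/2$ or at most $25/32$, which gives the third. □

**Proof of Theorem 3.1.** Let $h(r):=(r_+)^6$. With $w=(a,b,y)$, set

$$S_1:=\{(w,z):z\ge q(w)+h(a+b)\},\qquad S_2:=\{(w,z):z\le q(w)\},\qquad x_0^*:=(1,1,0,0).$$

On $S_1\cap S_2$ we have $a+b\le0$, as required.

A limiting normal and its base point can be approximated arbitrarily well by a Fréchet normal and its base point. So it suffices to treat Fréchet normals. It also suffices to obtain the conclusion along a subsequence of any given subsequence. We omit the index $n$.

Since $q$ is locally Lipschitzian, near the origin the norm of a normal to $S_i$ is at most a constant times the modulus of its last coordinate. The sum of the two last coordinates tends to $0$, and $x_0^*\ne0$. Hence both normals are eventually nonzero. Thus $x_1=(w,q(w)+h(r))$ with $r:=a+b$, and

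$$x_1^*=\lambda\big(P+h'(r)(1,1,0),-1\big),\qquad x_2^*=\lambda'(-P',1),\qquad\lambda,\lambda'>0 .$$

Here $P=(\alpha,\beta,p)$ is as in Lemma 3.2 a) at $w$, and $P'=(\alpha',\beta',p')$ is as in Lemma 3.2 b) at a possibly different point. Since $\lambda-\lambda'\to0$ and $P'$ is bounded,

$$\lambda\big(P-P'+h'(r)(1,1,0)\big)\to(1,1,0).$$

By symmetry and passage to a subsequence, we may suppose $(p',\alpha')=(p_j,\psi(p_j))$, where $j$ depends on $n$. The third coordinate above gives $\lambda(p-p_j)\to0$. The first coordinate, Lemma 3.2 a) and the Lipschitz property of $\psi$ then give

$$\lambda\big(h'(r)-D(a,p)\big)\to1 .$$

Since $D\ge0$, we have eventually $r>0$ and

$$\lambda\ge\frac1{12r^5},\qquad|p-p_j|\le6r^5,\qquad D(a,p)\le6r^5,\qquad D(a,p_j)\le12r^5.\tag{3.2}$$

Moreover $0\le T_j-E(a,p_j)\le D(a,p_j)$. Lemma 3.2 a) therefore yields

$$\langle x_1^*,x_1\rangle=\lambda\big(E(a,p)+E(b,-p)+5r^6\big)=\lambda\big(T_j-R_j(b)+O(r^5)\big).\tag{3.3}$$

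If $b\ge r/2$, then $R_j(b)\ge r^2/8$. Otherwise $a\ge r/2$. Let $l$ be the least index with $s_l<a$, so that $s_l\ge r/4$. If $j>l$, then

$$D(a,p_j)\ge s_l(p_j-p_l)\ge\tfrac34s_l^3\ge\tfrac34(r/4)^3,$$

which contradicts (3.2) for small $r$. Hence $j\le l$ and $T_j\ge\frac4{15}(r/4)^4$.

In either case Lemma 3.3 gives $|T_j-R_j(b)|\ge cr^4$ for an absolute constant $c>0$. By (3.2) and (3.3), $|\langle x_1^*,x_1\rangle|\ge c/(24r)$ eventually. This tends to $\infty$. □

The obstruction disappears for sets of this kind when Clarke normals are used. A closed set $S\subset Y$ is *epi-Lipschitzian* at $y_0\in S$ if, near $y_0$ and up to a linear isomorphism, it is the epigraph of a Lipschitzian function. There are then $e\in Y$ and a Lipschitzian function $\phi$ on $Y$ such that

$$S=\{\phi\le0\}\ \text{ near }y_0,\qquad\phi(y+te)=\phi(y)-t\quad(y\in Y,\ t\in\mathbb R).$$

Hence the Clarke subdifferential satisfies $\partial\phi(y+te)=\partial\phi(y)$, and $\langle\xi,e\rangle=-1$ for all $\xi\in\partial\phi(y)$. If $y$ is near $y_0$ and $\phi(y)=0$, every $\xi\in\partial\phi(y)$ is a Clarke normal to $S$ at $y$ [5, Section 2.4].

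**Theorem 3.4.** *Suppose that each $g_i$ is the indicator function of a closed set $S_i\subset Y_i$ which is epi-Lipschitzian at $y_{i,0}$. Let $\partial$ be the Clarke subdifferential. Then every $x_0^*\in\partial_0f(x_0)$ is represented by a net such that $c_{i,n}\to0$ for every $i$.*

**Proof.** We dilate all the sets independently and look for a saddle point. The deformation argument is of the classical kind found in [4], [16].

Assume $x_0=0$ and $y_{i,0}=0$, and let $\phi_i,e_i$ be attached to $S_i$ as above. Fix a finite dimensional subspace $L$, a Euclidean norm $|\cdot|$ on $L$, and $\varepsilon>0$. Give $L\times\mathbb R^m$ the product Euclidean norm, and write $\mathbf 1:=(1,\dots,1)$.

By (1.1), for every sufficiently small $\delta\in(0,1/4)$ we have $\langle x_0^*,x\rangle\le\varepsilon\delta$ whenever $x\in L$, $|x|\le\delta$ and $\phi_i(F_i(x))\le0$ for all $i$. Fix such a $\delta$. On $L\times(0,\infty)^m$ consider the locally Lipschitzian function

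$$\Psi(x,\mu):=-\langle x_0^*,x\rangle+k\sum_i\mu_i\big(\phi_i(F_i(x)/\mu_i)\big)_+ .$$

We have $\Psi(0,\mu)=0$. By compactness, we can fix $k$ so large that

$$\Psi(x,\mathbf 1)>-2\varepsilon\delta\qquad(x\in L,\ |x|\le\delta).\tag{3.4}$$

Let $K$ be the closed ball of radius $2\delta$ about $(0,\mathbf 1)$. We claim that $\Psi$ has a Clarke subgradient $\zeta$ with $|\zeta|\le2\varepsilon$ at some point of $K$.

Suppose not. Then at each $z\in K$ there is a unit vector $v$ with $\Psi^\circ(z;v)<-2\varepsilon$. The Clarke derivative $\Psi^\circ$ is upper semicontinuous in $z$ and convex in $v$. A partition of unity therefore gives a smooth, compactly supported vector field $V$ with $|V|\le1$ and $\Psi^\circ(z;V(z))\le-2\varepsilon$ on $K$.

For $|\mu-\mathbf 1|\le\delta$, follow the flow of $V$ from $(0,\mu)$ for time $\delta$. The trajectory stays in $K$. Its endpoint $(x(\mu),\nu(\mu))$ depends continuously on $\mu$ and satisfies

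$$|x(\mu)|\le\delta,\qquad|\nu(\mu)-\mu|\le\delta,\qquad\Psi(x(\mu),\nu(\mu))\le-2\varepsilon\delta .$$

The map $\mu\mapsto\mathbf 1+\mu-\nu(\mu)$ sends the ball $|\mu-\mathbf 1|\le\delta$ into itself. By Brouwer's theorem it has a fixed point. There $\nu(\mu)=\mathbf 1$, which contradicts (3.4) and proves the claim.

Let $(x,\mu)\in K$ and $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_m)$ be given by the claim, and put $v_i:=F_i(x)/\mu_i$. The sum, product and chain rules of [5, Section 2.3] give $y_i^*=k\lambda_i\xi_i$ such that

$$\zeta_0=\Big(\sum_iF_i'(x)^Ty_i^*-x_0^*\Big)\Big|_L,\qquad\zeta_i=k(\phi_i(v_i))_+-\langle y_i^*,v_i\rangle .$$

Here $\xi_i\in\partial\phi_i(v_i)$ and $\lambda_i\in[0,1]$, with $\lambda_i=1$ if $\phi_i(v_i)>0$ and $\lambda_i=0$ if $\phi_i(v_i)<0$.

Set $y_i:=v_i+(\phi_i(v_i))_+e_i$. Then $\|y_i\|=O(\delta)$, uniformly in $k$. For small $\delta$, the point $y_i$ lies in $S_i$ and $y_i^*$ is a Clarke normal to $S_i$ at $y_i$. Since $\langle\xi_i,e_i\rangle=-1$, we have $\langle y_i^*,y_i\rangle=-\zeta_i$.

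Thus every pairing, and the error on $L$, is at most $2\varepsilon$ in norm, at points arbitrarily close to the base points. Since $L$ and $\varepsilon$ are arbitrary, this yields the required net. □

We do not know whether Theorem 3.4 extends to Clarke subgradients of arbitrary l.s.c. functions.

## References

[1] H. Attouch, J.-B. Baillon, M. Théra: Variational sum of monotone operators, J. Convex Anal. 1 (1994) 1–29.

[2] J.M. Borwein, Q.J. Zhu: Techniques of Variational Analysis, Springer, New York, 2005.

[3] R.I. Boţ, E.R. Csetnek, G. Wanka: Sequential optimality conditions for composed convex optimization problems, J. Math. Anal. Appl. 342 (2008) 1015–1025.

[4] K.-C. Chang: Variational methods for non-differentiable functionals and their applications to partial differential equations, J. Math. Anal. Appl. 80 (1981) 102–129.

[5] F.H. Clarke: Optimization and Nonsmooth Analysis, SIAM, Philadelphia, 1990.

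[6] R. Correa, A. Hantoute, A. Jourani: Characterizations of convex approximate subdifferential calculus in Banach spaces, Trans. Amer. Math. Soc. 368 (2016) 4831–4854.

[7] R. Correa, A. Hantoute, M.A. López: Convex regularization and subdifferential calculus, arXiv:2410.01436 (2024).

[8] M. Fabian: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, Acta Univ. Carolin. Math. Phys. 30 (1989) 51–56.

[9] J.-B. Hiriart-Urruty, R.R. Phelps: Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993) 154–166.

[10] A.D. Ioffe: Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps, Nonlinear Anal. 8 (1984) 517–539.

[11] F. Jules, M. Lassonde: Formulas for subdifferentials of sums of convex functions, J. Convex Anal. 9 (2002) 519–533.

[12] F. Jules, M. Lassonde: Subdifferential estimate of the directional derivative, optimality criterion and separation principles, Optimization 62 (2013) 1267–1288.

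[13] M. Lassonde: Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

[14] A. Melikyan: Generalized Characteristics of First Order PDEs, Birkhäuser, Boston, 1998.

[15] J.-P. Penot: Subdifferential calculus without qualification assumptions, J. Convex Anal. 3 (1996) 207–219.

[16] P.H. Rabinowitz: Minimax Methods in Critical Point Theory with Applications to Differential Equations, CBMS 65, Amer. Math. Soc., Providence, 1986.

[17] R.T. Rockafellar: Directionally Lipschitzian functions and subdifferential calculus, Proc. London Math. Soc. 39 (1979) 331–355.

[18] L. Thibault: A generalized sequential formula for subdifferentials of sums of convex functions defined on Banach spaces, in: Recent Developments in Optimization, Lecture Notes in Econom. and Math. Systems 429, Springer, Berlin (1995) 340–345.

[19] L. Thibault: Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997) 1434–1444.

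[20] J. Vanderwerff, Q.J. Zhu: A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, Proc. Amer. Math. Soc. 126 (1998) 2691–2697.
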